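# Cramér–Rao-Induced Bounds for Random Tensors with Missing Entries, up to the Parameter Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper derives an asymptotic closed form of the Cramér–Rao-induced bound (CRIB) for CP decomposition of tensors with randomly missing entries. The tensor has a fixed order $N\ge3$, large comparable dimensions with sum $I$, and independent Gaussian factors. Let $m$ be the expected number of observed entries and $D$ the number of free parameters. If $D\le(1-\varepsilon)m$ and $m/I$ exceeds a power of $\log I$, then the CRIB of every factor is proportional to $1/(m-D)$, and the decomposition is essentially unique, with high probability. There is no other restriction on the rank.

For equal weights and ranks between a power of $\log I$ and $o(I)$, the prediction is also globally correct at a noise level independent of the dimension. If $m/D\to\kappa>1$, the least achievable mean square error of the completed tensor is asymptotic to $\sigma^2/(\kappa-1)$, where first $I\to\infty$ and then the noise variance $\sigma^2\to0$.

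**Index Terms.** Canonical polyadic decomposition; Cramér–Rao lower bound; tensor completion; stability; uniqueness

## I. Introduction

Multiway data are often both noisy and incomplete. When a CANDECOMP/PARAFAC (CP) model is fitted to them, one needs to know how many components the available entries can support, and how accurate the result can be.

The Cramér–Rao bound for this model goes back to Liu and Sidiropoulos [1]. Tichavský, Phan and Koldovský [2] studied the induced bound on angular errors, and called a decomposition *stable* if that bound is finite. For incomplete tensors they gave the Hessian, but had to invert it numerically. They observed that simulated errors depart from the CRIB when too many entries are missing. They also asked for the maximum stable rank and for its relation to uniqueness.

Later work has treated these questions separately. For complete tensors, generic stability holds nearly up to the parameter count [3], and moments of the condition number of random decompositions are studied in [4]. Conditions for generic completion appear in [5]. Hamaguchi and Tanigawa [6] found the leading term of the sample size needed for unique completion at fixed rank. These completion results do not quantify the effect of noise.

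Cai, Poor and Chen [7] attain the Cramér–Rao bound for symmetric order-3 tensors of small rank, with an efficient algorithm that uses more than $I^{3/2}$ entries. Error bounds from $O(I)$ entries, with a high power of the rank in the constant, are given in [8]. Sparse sampling at growing rank has been analyzed by the nonrigorous replica method [9].

This paper treats the regime where the number of entries is only a constant factor, arbitrarily close to one, above the number of parameters. For Gaussian factors, comparable dimensions, and at least a polylogarithmic number of random entries per slice, we obtain the following results.

- The CRIB has a closed form at all ranks up to any fixed fraction, below one, of the parameter-count limit.
- Stability and uniqueness have the same threshold, to leading order.
- For equal weights and growing sublinear rank, the optimal completion error at small but dimension-independent noise agrees with the CRIB, including the constant.

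The paper is organized as follows. Section II presents the bound. Section III treats the maximum stable rank and uniqueness. Section IV deals with attainability, Section V contains examples, and Section VI concludes. Proofs are in the appendices.

## II. Presentation of the Bound

### A. Model and Hessian

Consider the real $I_1\times\dots\times I_N$ tensor
$$\mathcal T=\sum_{r=1}^R w_r\,a_r^{(1)}\circ\dots\circ a_r^{(N)} .$$
The factor matrices $A_n=[a_1^{(n)},\dots,a_R^{(n)}]$, jointly denoted $A$, have independent standard Gaussian entries. The weights $w_r$ are deterministic and nonzero. Let $\lambda_r$ be the Frobenius norm of the $r$th term.

Each position $e=(e_1,\dots,e_N)$ belongs to the observed set $\Omega$ independently with probability $p\in(0,1]$. The data $\mathcal D$ consist of $\Omega$ and the values $y_e=T_e+\sigma z_e$, $e\in\Omega$, with independent standard Gaussian $z_e$. A *slice* is a set of positions with one index fixed. Put
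$$I=\sum_n I_n,\quad M=\prod_n I_n,\quad m=pM,\quad d_n=\frac m{I_n},\quad k=I-N+1,\quad D=Rk,\quad \alpha=\frac Dm .$$

The normalized Jacobian $\tilde U_r$ of the $r$th term has rows $e\in\Omega$, columns $(n,i)$, and entries
$$d_n^{-1/2}\,\mathbf 1\{e_n=i\}\prod_{l\ne n}a_r^{(l)}(e_l).$$
To remove the scale ambiguity, let $E_r$ be an orthonormal basis of the $k$-dimensional space
$$\{(x_1,\dots,x_N):x_n\perp a_r^{(n)}\text{ for }n\ge2\}.$$
Define $U_r=\tilde U_rE_r$ and the reduced Hessian
$$H=[U_1,\dots,U_R]^T[U_1,\dots,U_R].$$

In the coordinates $w_r\sqrt{d_n}\,\delta a_r^{(n)}$, the Fisher information is $H/\sigma^2$. The bound of [2] on the squared angular error is therefore
$$\mathrm{CRIB}(a_r^{(n)})=\frac{\sigma^2\operatorname{tr}_{n,r}H^{-1}}{w_r^2d_n\|a_r^{(n)}\|^2},\tag{1}$$
where the trace runs over the $I_n-1$ perturbations of $a_r^{(n)}$ orthogonal to it.

### B. Closed form of the CRIB

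**Theorem 1.** For each $N\ge3$ there is a constant $C_N$ with the following property. Fix $c,\varepsilon>0$ and let $I\to\infty$ with
$$I_n\ge cI,\qquad m\ge I\log^{C_N}I,\qquad D\le(1-\varepsilon)m.\tag{2}$$
Then, with probability $1-O(I^{-K})$ for every fixed $K$, the eigenvalues of $H$ lie in $[\log^{-3}I,\log^3I]$, and the $k\times k$ diagonal blocks of its inverse satisfy
$$\max_r\big\|[H^{-1}]_{rr}-(1-\alpha)^{-1}\mathbf I\big\|=o(1).\tag{3}$$
Consequently, uniformly in $r$ and $n$,
$$\boxed{\ \mathrm{CRIB}(a_r^{(n)})=(1+o(1))\,\frac{\sigma^2(I_n-1)}{\lambda_r^2}\cdot\frac{M}{m-D}\ }\tag{4}$$

**Proof:** See Appendix B.

The first fraction in (4) is the bound for a complete rank-1 tensor [2]. The missing entries and all other components enter only through the second fraction.

## III. Maximum Stable Rank and Uniqueness

Let $R_{smax}(\Omega)$ be the largest rank at which $H$ is regular for generic factors.

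**Theorem 2.** Under the first two conditions in (2), $R_{smax}(\Omega)=(1+o(1))m/k$ with probability tending to one. Under all three, with probability tending to one, every real sum of $R$ rank-one tensors that agrees with $\mathcal T$ on $\Omega$ has the same terms as $\mathcal T$, up to order.

**Proof:** See Appendix C.

The passage from stability to uniqueness uses the criterion of Massarenti and Mella [10], as does [6]. The new input is Theorem 1.

## IV. Attainability of the Bound

The CRIB is a local quantity. Even together with uniqueness, it does not exclude distant decompositions that fit the noisy entries equally well. We therefore consider the least error over all estimators, biased or not:
$$\mathrm{MMSE}=M^{-1}\,\mathbb E\big\|\mathcal T-\mathbb E[\mathcal T\mid\mathcal D]\big\|_F^2 .$$

**Theorem 3.** Let $N\ge3$ and $w_r=R^{-1/2}$, so that $\mathbb ET_e^2=1$. Assume, with $C_N$ sufficiently large, that
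$$I_n/I\to\gamma_n>0,\qquad m/D\to\kappa\in(0,\infty),\qquad \log^{C_N}I\le R=o(I).\tag{5}$$
If $\kappa>1$, then
$$\lim_{\sigma\to0}\ \limsup_{I\to\infty}\left|\frac{\mathrm{MMSE}}{\sigma^2}-\frac1{\kappa-1}\right|=0 .$$
If $\kappa\le1$, then $\lim_{\sigma\to0}\liminf_{I\to\infty}\mathrm{MMSE}/\sigma^2=\infty$.

**Proof:** See Appendices D–F for $\kappa>1$. The last claim follows by adding entries and letting the resulting ratio decrease to one.

With these weights, (4) tends to $\gamma_n\sigma^2/(\kappa-1)$. The optimal completion error is thus the sum of the $N$ angular bounds of one component. The same amplification factor is known for linear Gaussian measurements of signals with independent entries [11]. Here the measurements are nonlinear in $A$, and each involves only $N$ of its rows.

## V. Special Cases and Examples

### A. Complete tensors

For $p=1$, the CRIB exceeds its rank-1 value by the factor $(1-R/R_{smax})^{-1}$, asymptotically. Half of the maximum stable rank costs 3 dB, although this rank is of order $I^{N-1}$.

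### B. Loss due to missing entries

By (4), the loss relative to complete data is $10\log_{10}[(M-D)/(m-D)]$ dB. For small rank and 20% missing entries it is about 1 dB. This is comparable to the 1–2 dB reported in [2] for a fluorescence tensor, which lies outside our assumptions.

For a $200\times200\times200$ tensor of rank 50, $D/M$ is 0.37%. At $p=0.5\%$ the asymptotic formula gives a loss of 29 dB, whereas the factor $1/p$ alone would give 23 dB.

## VI. Conclusions

For large tensors with Gaussian factors and randomly missing entries, accuracy is governed by the surplus $m-D$ of entries over parameters. Under (2), the decomposition is stable and unique. For equal weights, under (5), the local bound also gives the optimal global completion error at small noise.

Theorem 3 concerns the posterior mean of the tensor, and we do not give an efficient algorithm for it. Its extension to ranks of order $I$ and above, and the exact error at large noise, are not settled here.

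## Appendix A

**Known results used in the proofs**

Besides Gaussian concentration and hypercontractivity, we use the following facts.

**(T1)** *Matrix Freedman inequality* [12]. A symmetric $n\times n$ martingale starting at zero, with increments of norm at most $b$ and predictable variation of norm at most $v$, has norm $O(\sqrt{vt}+bt)$ except with probability $2ne^{-t}$.

**(T2)** *Iterated Khintchine inequality* [13]. Let $Z=\sum g_1(i_1)\cdots g_q(i_q)B_{i_1\dots i_q}$, with independent standard Gaussian vectors $g_j$ and all dimensions at most $n$. A *flattening* assigns each index $i_j$ to the rows or to the columns of the coefficient array. For $t\ge\log n$, $(\mathbb E\|Z\|^t)^{1/t}$ is at most $C_qt^{q/2}$ times the largest norm of a flattening.

**(T3)** Let $\theta_1,\dots,\theta_s\in\mathbb R^R$ have independent entries, each a product of $N-1$ independent standard Gaussians, and let $s/R\to\infty$. Fix $t\in(0,1)$. With probability tending to one, for all unit $x$, the fraction of $j$ with $|x^T\theta_j|\le t$ is at most $Ct^{1/N}+o(1)$. This combines the Carbery–Wright inequality [14] with the Vapnik–Chervonenkis uniform law for slabs.

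**(T4)** [15] If $X'$ is an independent copy of a real variable $X$, the mutual information satisfies
$$\mathrm{MI}(X;X+\sigma z)\ge-\mathbb E\log\mathbb E'e^{-(X-X')^2/8\sigma^2}.$$

**(T5)** [10] Suppose an irreducible complex variety of dimension $k-1$ spans $\mathbb P^{q-1}$, has a generically finite Gauss map, and is not $(R+1)$-defective, where $(R+1)k\le q$. Then a general sum of $R$ points of its cone has only one such decomposition.

**(T6)** Let $\Theta$ be $d\times R$, where $d/R$ tends to a finite limit above one and $\sqrt R\,\Theta$ has independent entries as in (T3). Its least singular value converges in probability to a positive constant. The squared norm of any given column of $\Theta^+$ is $R^2/(d(d-R))+o(1)$ in probability. These follow from the Bai–Yin and Marchenko–Pastur laws [16] and the Sherman–Morrison formula.

## Appendix B

**Proof of Theorem 1**

Write $X\prec x$ if $\|X\|\le x\log^CI$ with probability $1-O(I^{-K})$ for every $K$, where $C$ depends only on $N$. All variables below have polynomially bounded moments, so such bounds pass to conditional expectations.

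Put $\tau^2=I/m+1/I$. For large $C_N$, every quantity $\prec\tau$ that occurs below tends to zero. We first study $(H+\eta\mathbf I)^{-1}$ for $\eta\in\{\log^{-3}I,\log^{-4}I\}$.

**Step 1: One component.** By Chernoff's inequality, every mode-$n$ slice contains $(1+o(1))d_n$ observed entries. The largest number $\Delta$ of observed entries sharing two indices satisfies $\Delta/d_n\prec\tau^2$.

Given the factors, $U_r^TU_r$ is a sum of independent rank-one terms of norm $\prec I/m$. Its mean has no cross-mode blocks, by the choice of $E_r$. Its mode-$n$ block is $\prod_{l\ne n}(\|a_r^{(l)}\|^2/I_l)$ times the identity. Thus (T1) gives
$$U_r^TU_r-\mathbf I\prec\tau.\tag{6}$$

From now on, condition on an $\Omega$ for which these statements hold. Changing the sign of $a_r^{(n)}(i)$ conjugates $U_rU_r^T$ by the diagonal sign matrix that is negative on the slice $e_n=i$. Hence $\mathbb EU_rU_r^T$ is diagonal, and computing its diagonal gives
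$$\mathbb EU_rU_r^T=(k/m)\mathbf I.\tag{7}$$
Likewise $\mathbb E\tilde U_r\tilde U_r^T=(I/m)\mathbf I$. The upper eigenvalue bound follows from (6), (7) and (T1), after truncation.

Let $G=(\sum_rU_rU_r^T+\eta\mathbf I)^{-1}$. Superscripts on $G$ list omitted components.

**Step 2: Two components.** We claim that for $r\ne s$,
$$Z_{sr}:=U_s^TG^{(rs)}U_r\prec\tau.\tag{8}$$
Put $Y=G^{(rs)}U_r$, with rows $Y_e$. Then $Y\prec1$. For each slice $S$, the squared Frobenius norm of the rows $S$ of $G^{(rs)}\tilde U_r$ is a polynomial of fixed degree in component $r$, with conditional mean at most $I|S|/(m\eta^2)$. Hypercontractivity gives $\max_S\|Y_S\|_F\prec1$.

The mode-1 block of $\tilde U_s^TY$ is a Gaussian chaos in $a_s^{(2)},\dots,a_s^{(N)}$, which are independent of $Y$. Consider the flattening that assigns the modes in $P\subseteq\{2,\dots,N\}$ to the rows, and the remaining ones, $P^c$, to the columns. For a unit vector $u$ indexed by its rows, the squared norm of the image is
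$$d_1^{-1}\sum_f\Big\|\sum_{e\in\Omega:\,e_{P^c}=f}u(e_1,e_P)Y_e\Big\|^2 .$$

If $P\neq\emptyset$, this is at most
$$d_1^{-1}\|Y\|^2\sum_{e\in\Omega}u(e_1,e_P)^2\le\|Y\|^2\Delta/d_1 .$$
If $P=\emptyset$, each inner sum has at most $\Delta$ terms, because $N\ge3$. Cauchy–Schwarz then gives the bound $(\Delta/d_1)\max_S\|Y_S\|_F^2$. Both bounds are $\prec\tau^2$. The other modes are treated in the same way, so (T2) proves (8).

**Step 3: Concentration.** The matrix $\bar G=\mathbb EG^{(r)}$ is diagonal, by changing the signs of whole rows of the factor matrices. Write $\bar G=\operatorname{diag}(g_e)$, and put
$$K_r=U_r^TG^{(r)}U_r,\qquad \bar K_r=U_r^T\bar GU_r .$$
Fix $U_r$ and expose the other components one at a time. By the Woodbury identity, omitting component $s$ increases $K_r$ by a matrix $F_s$ with $0\preceq F_s\preceq Z_{sr}^TZ_{sr}$. By (8), $F_s\prec\tau^2$. By (7), its mean over component $s$ is $\prec k/m$.

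The Doob martingale of $K_r$ therefore has increments $\prec\tau^2$ and predictable variation $\prec R\tau^2k/m\le\tau^2$. Applying (T1) to the truncated and recentered increments gives
$$K_r-\bar K_r\prec\tau.\tag{9}$$

**Step 4: The mean.** We have
$$\mathbf I=\eta G+\sum_rU_r(\mathbf I+K_r)^{-1}U_r^TG^{(r)} .$$
Take the expected $(e,e)$ entry, and let $u_{re}^T$ be row $e$ of $U_r$. By (7), both $u_{re}$ and column $e$ of $U_r^TG^{(r)}$ have mean square norm $\prec k/m$. Replacing $K_r$ by $\bar K_r$ therefore causes a total error $\prec\tau$. Similarly, $\mathbb EG_{ee}-g_e\prec k/m$. Since $G^{(r)}$ is independent of $(U_r,\bar K_r)$,
$$g_e\Big(\eta+\sum_r\mathbb E\,u_{re}^T(\mathbf I+\bar K_r)^{-1}u_{re}\Big)-1\prec\tau .$$

Let $g_+$ and $g_-$ be the largest and smallest $g_e$. By (6), the sum lies between $\alpha/(1+g_+)$ and $\alpha/(1+g_-)$, up to errors $\prec\tau$. Define
$$\phi(g)=\eta g+\frac{\alpha g}{1+g}.$$
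Up to such errors, $\phi(g_+)\le1\le\phi(g_-)$. As $\phi'\ge\eta$, every $g_e$ differs by $\prec\tau$ from the root $g$ of $\phi(g)=1$. This root satisfies $\eta(1+g)=1-\alpha+O(\eta)$. The Schur complement formula, (6) and (9) now give
$$[(H+\eta\mathbf I)^{-1}]_{rr}=\eta^{-1}(\mathbf I+K_r)^{-1}=(1-\alpha)^{-1}\mathbf I+o(1).\tag{10}$$

**Step 5: Removing the regularization.** This step is related to sampling by ridge leverage scores [17]. Add $\lceil\varepsilon m/2k\rceil$ independent components, and call the enlarged Hessian $H'$. Take $\eta=\log^{-3}I$ and $S=(H'+\eta\mathbf I)^{-1}$. By (10), applied to the enlarged model, $\max_r\|S_{rr}\|=O(1)$.

Mark each component independently with probability $\pi=\varepsilon/4$. Let $P_r$ project onto the coordinates of component $r$. Given $H'$, the matrix
$$S^{1/2}\Big(H'+\frac\eta\pi\sum_{r\text{ marked}}P_r\Big)S^{1/2}$$
has mean $\mathbf I$. Its random summands are positive semidefinite and have norm $O(\eta)$. By (T1), it is at least $\mathbf I/2$, except with probability $I^{O(1)}e^{-c'/\eta}$.

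By Chernoff's inequality, at least $R$ components are unmarked. The first $R$ of them have the law of the original model. Restricting the matrix inequality to their coordinates gives $H\succeq(H+\eta\mathbf I)/2$, that is, $H\succeq\eta\mathbf I$.

Now (10) with $\eta=\log^{-4}I$ implies (3). Finally, (4) follows from (1), since $\|a_r^{(n)}\|^2=(1+o(1))I_n$ uniformly. ∎

## Appendix C

**Proof of Theorem 2**

Stability requires $D\le|\Omega|$, so the first claim follows from Theorem 1.

Consider the equations $\sum_nu_n(e_n)=0$, $e\in\Omega$, over $\mathbb F_2$. There are at most $2^NI^j$ tuples $(u_n)$ with $j\ge1$ minority values in total. Each violates the equation at no fewer than $jM/(NI)$ positions of the full array, so it is a solution with probability at most $e^{-jm/(NI)}$. By a union bound, with probability tending to one:

> (P) All solutions have constant $u_n$. This also holds in each array obtained by deleting one slice.

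Property (P) passes to $\mathbb R$ and $\mathbb C$, since the rank of an integer matrix is at least its rank modulo 2.

Let $X$ be the projective closure of the set of restrictions of rank-one tensors to $\Omega$. Its coordinates are distinct monomials, so it spans its ambient space. By Theorem 1 at rank $R+1$, it has dimension $k-1$, it is not $(R+1)$-defective, and $(R+1)k\le|\Omega|$.

Let $L$ be the space of functions $\sum_nu_n(e_n)$ on $\Omega$. At a restricted rank-one tensor $t$ without zero entries, the tangent space is the entrywise product $tL$. Suppose $tL=t'L$. For each slice $S$, the function $(t/t')\mathbf 1_S$ lies in $L$ and vanishes off $S$. By (P), it is constant on $S$.

Thus $t/t'$ is constant on every slice. Its values on mode-1 slices, together with their negatives on mode-2 slices, solve the equations above. By (P), $t/t'$ is constant. The Gauss map is therefore generically injective.

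By (T5), the restrictions of the $R$ terms to $\Omega$ are almost surely unique. Applying (P) to signs and to logarithms of absolute values shows that each restriction determines its real rank-one tensor. ∎

## Appendix D

**Proof of Theorem 3: lower bound**

In the remaining appendices, $\sigma$ is fixed as $I\to\infty$, and $o(\cdot)$ may depend on $\sigma$. Constants $C$ do not depend on $\sigma$, and $\epsilon_\sigma$ denotes a quantity tending to zero with $\sigma$. Both are locally uniform in $(\gamma,\kappa)$ for $\kappa>1$.

Let $J=\partial T_\Omega/\partial A$. Since $d_n\asymp R$, its restriction to the reduced coordinates differs from $[U_1,\dots,U_R]$ by column scalings bounded above and below.

We use the weighted van Trees argument [18]. For fixed $\eta>0$, put $B=J(J^TJ+\eta\mathbf I)^{-1}$. Let $\operatorname{Div}B$ have entries $\sum_j(A_jB_{ej}-\partial_jB_{ej})$, where $j$ runs over the entries of $A$. Put $\xi=\operatorname{Div}B-BJ^Tz/\sigma$. Integration by parts in $A$ at fixed $y$ gives
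$$\mathbb E\langle T_\Omega-\mathbb E[T_\Omega\mid\mathcal D],\xi\rangle=\mathbb E\operatorname{tr}BJ^T\ge D(1-C\eta-o(1)).$$
The inequality uses $\operatorname{tr}H^{-1}\le CD$, which follows from (3).

The map $J\mapsto B$ is Lipschitz in Frobenius norm, and $\mathbb E\sum_j\|\partial_jJ\|_F^2=O(m)$. Hence
$$\mathbb E\|\operatorname{Div}B\|^2\le\mathbb E\|B\|_F^2+\mathbb E\sum_j\|\partial_jB\|_F^2\le C_\eta D,$$
and $\mathbb E\|\xi\|^2\le D/\sigma^2+C_\eta D$. Apply Cauchy–Schwarz and let $\eta\to0$ slowly with $\sigma$. The total mean square error on $\Omega$ is then at least $(1-\epsilon_\sigma-o(1))\sigma^2D$.

Let $v$ be the least mean square error for $T_e$ from the data at the other positions. Then $v\le\mathrm{MMSE}/(1-p)$, and $p\to0$ under (5). Combining that estimate linearly with $y_e$ bounds the total error on $\Omega$ by $mv\sigma^2/(v+\sigma^2)$. Therefore
$$\frac{\kappa v}{v+\sigma^2}\ge1-\epsilon_\sigma-o(1),$$
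which gives the lower bound. ∎

## Appendix E

**Proof of Theorem 3: exclusion of distant solutions**

We temporarily give the estimator side information $\mathcal S$, generated from $(A,\mathcal D)$ and independent randomness. Call it *cheap* if $\mathrm{MI}(A;\mathcal S\mid\mathcal D)=o(D)$. A fixed number of cheap pieces, generated conditionally independently, are jointly cheap.

A *replica* $A'$ is an independent draw from the posterior given the available information. It has the same joint law with that information as $A$.

For $f=(e_2,\dots,e_N)$, let $\theta_f\in\mathbb R^R$ be the entrywise product of the corresponding rows of $A_2,\dots,A_N$. If $x_i$ is row $i$ of $A_1$, then $T_{i,f}=x_i^T\theta_f/\sqrt R$. Put $s=\lceil\sqrt{RI}\rceil$, so that $R\ll s\ll I$.

**Lemma 1.** For every $\delta>0$ and all sufficiently small $\sigma$, there is cheap side information with the following property. For $\Omega$ in a set of probability $1-o(1)$, at least a fraction $1-\delta$ of the rows of each $A_n$ can be declared *good*, using only $\Omega$. Each good row, and each column, can then be estimated with squared error at most $\delta$ times its number of entries, with conditional probability $1-o(1)$, uniformly.

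**Proof. Step 1: The data contain almost all the information.** Let $F(\Omega)=\mathrm{MI}(A;y_\Omega)$. Revealing $A$ in Gaussian noise of variance $\sigma^2$ costs $\frac{RI}2\log(1+\sigma^{-2})$. It leaves a mean square error at most $N\sigma^2$ in each $T_e$. Hence
$$F(\Omega)\le D\log(1/\sigma)+CD.\tag{11}$$

Thin $\Omega$ to a set $\Omega_0$ with sampling ratio $(1+\kappa)/2$. Append to $T_{\Omega_0}$ the functions $\|a_r^{(n)}\|^2/(2\sqrt{I_n})$, $n\ge2$, and call the resulting map $\Psi$. The derivatives of the appended functions vanish on the reduced coordinates, and that of $T_{\Omega_0}$ vanishes on rescalings.

Now use Theorem 1 and $\det H\ge(D/\operatorname{tr}H^{-1})^D$. For most $\Omega_0$, there is a set $\mathcal G$ of factors of probability $1-o(1)$ on which the Jacobian of $\Psi$ has Gram determinant at least $C^{-D}$, and the appended functions lie in $[0,I]$.

By Cauchy–Binet, the square root of this determinant is at most the sum of the absolute maximal minors. There are at most $C^D$ minors, and each uses at least $D$ coordinates of $T_{\Omega_0}$. By Bézout's theorem, each corresponding square polynomial system has at most $N^{RI}$ regular solutions. The Gaussian density of $A$ is at most one. The change of variables formula therefore gives, for every $y$ and small $\sigma$,
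$$\mathbb E\,\mathbf 1_{\mathcal G}\,e^{-\|y-T_{\Omega_0}\|^2/2\sigma^2}\le C^DN^{RI}I^{NR}(\sqrt{2\pi}\,\sigma)^D\le (C'\sigma)^D .$$
This bounds the density of $y_{\Omega_0}$ given $\mathcal G$, and hence bounds its entropy from below. We obtain
$$F(\Omega_0)\ge D\log(1/\sigma)-CD.\tag{12}$$

Let $\iota(\Omega)$ be the information about $A$, given $y_\Omega$, in one fresh observation at a uniform position. It decreases as $\Omega$ grows. Add the entries of $\Omega\setminus\Omega_0$ in random order. Each increases $F$ by at most $\frac12\log(1+\sigma^{-2})$, and its conditional mean increase is at least the current $\iota$ minus $o(1)$. Azuma's inequality, (11) and (12) show that
$$\iota(\Omega)\le C\tag{13}$$
with probability $1-o(1)$. Fix such an $\Omega$.

**Step 2: Rough estimates of most rows.** Choose $s$ positions with no index in common, and reveal their $Ns$ factor rows in Gaussian noise of variance $\sigma^2$. Let $f_1,\dots,f_s$ be these positions with the first index removed.

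By averaging (13), the positions can be chosen, depending on $\Omega$, so that a fresh observation at $(i,f_j)$ carries information at most $C$ on average over $i,j$. The same can be arranged in all modes at once. Conditioning on the revealed rows only decreases this information. By (T4) and Jensen's inequality,
$$\mathbb E[-\log\beta_i]\le C,\qquad \beta_i=\frac1s\sum_j\mathbb E'e^{-(T_{i,f_j}-T'_{i,f_j})^2/8\sigma^2},\tag{14}$$
where $i$ is uniform and $\mathbb E'$ averages over a replica. Write
$$T_{i,f_j}-T'_{i,f_j}=\frac{(x_i-x_i')^T\theta_{f_j}}{\sqrt R}+\frac{x_i'^T(\theta_{f_j}-\theta'_{f_j})}{\sqrt R}.$$
The last term has mean square $O(\sigma^2)$. Indeed, $\|A_1'\|^2/I_1$ has bounded moments, and both versions of each revealed row are close to its observation.

Fix $\rho>0$. By (T3), replicas with $\|x_i-x_i'\|>\rho\sqrt R$ contribute at most
$$e^{-1/8\sigma}+C\sigma+C(\sqrt\sigma/\rho)^{1/N}+o(1)$$
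to $\mathbb E\beta_i$. By (14), $\beta_i\ge e^{-C/\rho}$ with probability at least $1-\rho$. So, for small $\sigma$, with probability at least $1-2\rho$, the ball of radius $\rho\sqrt R$ around $x_i$ has posterior mass at least $e^{-C/\rho}/2$.

A list of replicas, of length depending only on $\rho$, therefore meets this ball with probability at least $1-3\rho$. Reveal also all of $A$ in Gaussian noise of variance $\sqrt R$, and choose the list member nearest to this observation. The noise changes differences of squared distances by $O(R^{3/4})=o(R)$ in probability.

As $\rho$ was arbitrary, the mean square error per entry of $A$ is at most $\epsilon_\sigma+o(1)$. The side information has cost $O(sR\log(1/\sigma)+I\sqrt R)=o(D)$.

**Step 3: From high probability to probability tending to one.** We adapt the blowing-up idea of [19]. Normalize all observations so far as $u=\Phi(A)+z$, with standard Gaussian $z$. Steps 1 and 2 also apply to $u+z'$, where $z'$ is an independent copy of $z$.

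Given $\Omega$, the components are exchangeable. By Markov's inequality, each column, and all but a fraction $\epsilon_\sigma$ of the rows, can be estimated from $u+z'$ with squared error per entry at most $\epsilon_\sigma$, with probability at least $0.9$. Declare these rows good.

Fix one such row or column. The pairs $(A,z)$ whose conditional success probability is at least $2/3$ form a set of measure at least $0.7$. By Gaussian concentration, with probability $1-o(1)$ it contains a pair $(A^\circ,z^\circ)$ within distance $\log I$ of the actual pair.

Put $u^\circ=\Phi(A^\circ)+z^\circ$. Then $u^\circ-u\prec1$. Indeed, $J\prec1$ by Theorem 1. Each term of $T_e$ involving at least two increments is $\prec R^{-1/2}$ times the product of two row norms of $A^\circ-A$. The squares of these terms sum to $\prec\Delta/R\prec1$.

If the nearby pair does not exist, or this bound fails, put $u^\circ=u$. Reveal $\lceil\log I\rceil$ independent copies of $u^\circ+z'$. With probability $1-o(1)$, a majority of the resulting estimates are accurate for $A^\circ$. An estimate close to a majority of them is then accurate for $A$, since $\log I=o(\sqrt R)$.

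Comparison with copies of $u+z'$ bounds the information cost by $\frac12\lceil\log I\rceil\,\mathbb E\|u^\circ-u\|^2\prec1$. There are $O(I)$ rows and columns, so the total cost is $o(D)$ when $C_N$ is large. ∎

## Appendix F

**Proof of Theorem 3: upper bound**

For a sequence of models satisfying (5), consider the upper limit of the least mean square error per entry of $A_n$. Take its infimum over cheap side information, and then its supremum over sequences with the given limits. Let $v_n\le1$ be the upper limit of this quantity as those limits approach $(\gamma,\kappa)$, the point itself included. We show that
$$v_n\le(1+\epsilon_\sigma)\frac{\gamma_n}{\kappa-\gamma_n}\Big(\sigma^2+\sum_{l\ne n}v_l\Big).\tag{15}$$
It suffices to treat $n=1$. Fix any $v>\sum_{l\ge2}v_l$.

**Step 1: Leaving out slices.** Divide the mode-1 slices into a large fixed number of nearly equal groups, and delete one group. In the remaining model, reveal cheap information for which the errors of $A_2,\dots,A_N$ sum to at most $v$. Reveal also the information of Lemma 1.

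Let $\hat\theta_f$ be the posterior mean of $\theta_f$, and let $C_{fg}$ be the posterior mean of $(\theta_f-\hat\theta_f)^T(\theta_g-\hat\theta_g)/R$. We can arrange that
$$\mathbb EC_{fg}^2=o(1/R)\tag{16}$$
for independent uniform $f,g$, by the pinning argument of [20]. Revealing $\theta_f$ in unit Gaussian noise reduces the error per entry of $\theta_g$ by at least $C_{fg}^2/(1+C_{ff})$, as linear prediction shows. After some number $s'\le s$ of such revelations at uniform $f$, the mean of this ratio is at most $1/s$. Since $\mathbb P(C_{ff}>2)=O(R^{-4})$, (16) follows. The cost is $O(sR)=o(D)$.

Call the data and side information of the remaining model $\mathcal F$. The side information for all groups together is cheap for the full model.

**Step 2: Overlaps of replicas.** Let $A'$ be a replica given $\mathcal F$. Put
$$Q_l=A_l^TA_l'/I_l,\qquad \rho_r=\sum_{l\ge2}\|a_r^{(l)}-a_r'^{(l)}\|^2/I_l .$$
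Since $R=o(I)$, we have $A_l^TA_l/I_l=\mathbf I+o(1)$, and likewise for $A'$. Hence
$$|1-Q_l(r,r)|\le\rho_r/2+o(1),\qquad \sum_{t\ne r}Q_l(r,t)^2\le\rho_r+o(1).\tag{17}$$
The average of $\mathbb E\rho_r$ is at most $2v$. By Lemma 1, $\rho_r\le\epsilon_\sigma$ with probability $1-o(1)$, because both replicas are close to the same estimate. All normalized quantities here have bounded moments, so exceptional events contribute $o(1)$.

The inequality $1-\prod q_l\le\sum(1-q_l)$, valid on $[-1,1]$, gives
$$\mathbb EC_{ff}=1-\frac1R\sum_r\mathbb E\prod_{l\ge2}Q_l(r,r)\le v+o(1).\tag{18}$$

Let $W$ be the average over $f$ of $(\theta_f-\theta_f')(\theta_f-\theta_f')^T$. Then $W=2\mathbf I-Q-Q^T+o(1)$, where $Q$ is the Hadamard product of $Q_2,\dots,Q_N$. This product has at least two factors, so (17) yields
$$\mathbb E\|W\|_F^2\le C\sum_r\mathbb E\rho_r^2+o(R)\le\epsilon_\sigma vR+o(R).\tag{19}$$

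**Step 3: Estimating a deleted row.** Let $x$ be the row of $A_1$ belonging to a deleted slice. It is independent of $\mathcal F$ and of $A_2,\dots,A_N$.

Scan the observed entries of this slice in random order. Keep those whose other indices are good and have not yet been used. Since $R=o(I)$, with probability $1-o(1)$ we can keep a prescribed number $d=\lfloor(1-\epsilon_\sigma)\kappa R/\gamma_1\rfloor$ of them. One kept tuple, or a pair of them, has density at most $1+\epsilon_\sigma+o(1)$ with respect to the uniform law.

The kept data are $y=\Theta x+\sigma z$, where $\Theta$ has rows $\theta_f^T/\sqrt R$. Both $\Theta$ and its replica $\Theta'$ have the law described in (T6). Let $\hat\Theta$ be the posterior mean and $E=\Theta-\hat\Theta$.

By Lemma 1 and Hölder's inequality, each row of $\Theta-\Theta'$ has squared norm at most $\epsilon_\sigma$ with probability $1-o(1)$. Together with (18), this controls the diagonal entries of $(\Theta-\Theta')(\Theta-\Theta')^T$. The off-diagonal entries are controlled by (19). Jensen's inequality gives, for the Schatten 4-norm,
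$$\mathbb E\|E\|_4^4\le\mathbb E\|\Theta-\Theta'\|_4^4\le\epsilon_\sigma vR+o(R).\tag{20}$$

Put $L=(\Theta')^+$ and $B=L(\Theta'-\hat\Theta)$. Use the estimate $\hat x=(\mathbf I+B)Ly$. If too few entries were kept, or if $\|L\|$ exceeds a suitable constant, use $\hat x=0$ instead. This costs $o(R)$. Otherwise,
$$\hat x-x=\zeta+B\zeta-B^2x,\qquad \zeta=L(Ex+\sigma z).$$
The matrix $\Theta'-\hat\Theta$ has the same law as $E$. By (18), (20) and Hölder's inequality,
$$\mathbb E\|B\zeta\|^2+\mathbb E\|B^2x\|^2\le\epsilon_\sigma vR+o(R).$$

Given $\mathcal F$ and the kept tuples, $L$ and $E$ are independent. Therefore
$$\mathbb E\|\zeta\|^2=\mathbb E\sum_{f,g}(L^TL)_{fg}\big(C_{fg}+\sigma^2\mathbf 1\{f=g\}\big).$$
The off-diagonal part is $o(R)$, by (16) and $\|L^TL\|_F^2=O(R)$. By (T6) and (18), the diagonal part is at most
$$(1+\epsilon_\sigma)(\sigma^2+v)\frac{R^2}{d-R}+o(R).$$
This applies to every row of every group. Dividing by $R$ and letting $v$ decrease to $\sum_{l\ge2}v_l$ proves (15).

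**Step 4: Error of the tensor.** Put $V=\sum_nv_n$. Rearranging (15) gives $\kappa v_n\le(1+\epsilon_\sigma)\gamma_n(\sigma^2+V)$. Summing over $n$,
$$V\le(1+\epsilon_\sigma)\frac{\sigma^2}{\kappa-1}.$$

In the full model, reveal nearly optimal cheap information for every mode, together with that of Lemma 1. The least error per tensor entry is then
$$1-\frac1R\sum_{r,t}\mathbb E\prod_{n=1}^NQ_n(r,t).$$
Let $\rho_r$ now include all $N$ modes. The constant and the terms $r=t$ are bounded as in (18). Since $N\ge3$, (17) bounds the remaining terms by $CR^{-1}\sum_r\mathbb E\rho_r^{3/2}+o(1)$. The error is thus at most $(1+\epsilon_\sigma)\sigma^2/(\kappa-1)+o(1)$.

**Step 5: Removing the side information.** Apply the preceding steps to a subsample $\mathcal D_1$ with ratio $\kappa_1\in(1,\kappa)$, obtaining cheap information $\mathcal S$. With probability $1-o(1)$, at least $c'D$ further observations are available. Reveal them in random order.

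Given $A$ and $\mathcal D_1$, they are independent of $\mathcal S$. Their total conditional information about $\mathcal S$ is therefore at most $\mathrm{MI}(A;\mathcal S\mid\mathcal D_1)=o(D)$. By the chain rule, there is a stage at which the next observation $y_e$ and the accumulated data $\mathcal D_2$ satisfy
$$\mathrm{MI}(\mathcal S;y_e\mid\mathcal D_2,e)=o(1).$$
Pinsker's inequality and the bounded fourth moment of $y_e$ give
$$\mathbb E\big(\mathbb E[T_e\mid\mathcal D_2,\mathcal S,e]-\mathbb E[T_e\mid\mathcal D_2,e]\big)^2=o(1).$$
The position $e$ is uniform over a fraction $1-o(1)$ of the array. The side information can thus be discarded, and
$$\limsup_{I\to\infty}\mathrm{MMSE}\le(1+\epsilon_\sigma)\frac{\sigma^2}{\kappa_1-1}.$$
Divide by $\sigma^2$, let $\sigma\to0$, and then let $\kappa_1\to\kappa$. ∎
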